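# A Korpelevich-like algorithm for continuous accretive variational inequalities: strong convergence, rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex sunny nonexpansive retract of a $q$-uniformly smooth Banach space, $1<q\le2$. An extragradient-type algorithm is constructed that converges strongly for every solvable variational inequality on $C$ with a continuous accretive operator. If the operator is $\nu$-Hölder on $C$, the residual after $N$ evaluations is $o(N^{-(q-1+\nu)/q})$. Neither $\nu$ nor the Hölder constant has to be known. For $1<p<\infty$ and $q=\min\{p,2\}$, the exponent is shown to be optimal in the worst case. This holds in every infinite-dimensional $L_p$ space for methods built from linear combinations of evaluations, and in certain nonseparable $L_p$ spaces for all deterministic methods.

**MSC:** 47H06; 47J25; 65Y20

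**Keywords:** Korpelevich-like algorithm; sunny nonexpansive retraction; accretive mappings; Hölder continuity; lower bounds; Banach spaces

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and let $A:C\to E$. We study the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C, \tag{1.1}$$

whose solution set is written $S(C,A)$. In a Hilbert space, the classical method for a monotone Lipschitz operator is that of Korpelevich [1]:

$$y_n=P_C[x_n-\lambda Ax_n],\qquad x_{n+1}=P_C[x_n-\lambda Ay_n]. \tag{1.2}$$

Aoyama, Iiduka and Takahashi [2] treated (1.1) for inverse-strongly accretive operators, with a sunny nonexpansive retraction $Q_C$ in place of $P_C$. Wu, Yao, Liou and Li [3] then proposed

$$\begin{aligned}y_n&=Q_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ x_{n+1}&=(1-\gamma)x_n+\gamma Q_C[x_n-\lambda Ay_n+\mu(y_n-x_n)].\end{aligned} \tag{1.3}$$

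Their theorem gives strong convergence to $Q'(0)$, where $Q'$ is the sunny nonexpansive retraction onto $S(C,A)$. It requires $A$ to be strongly accretive and Lipschitz, and $E$ to be uniformly convex and 2-uniformly smooth with a weakly sequentially continuous duality mapping. It gives no rate.

For Lipschitz pseudocontractions in Banach spaces, Chidume and Zegeye [4] studied a regularized iteration, and Körnlein and Kohlenbach [5] bounded its residual. For $\alpha$-strongly accretive, $L$-Lipschitz equations in finite-dimensional normed spaces, Bullo et al. [6] gave the extragradient convergence factor $1-c(\alpha/L)^{3/2}$.

More is known for monotone operators. In the $\nu$-Hölder case, Nemirovski [7] obtained the rate $N^{-(1+\nu)/2}$ for weak solutions, and Stonyakin et al. [8] attained it without knowing $\nu$. Dang and Lan [9] obtained $N^{-\nu/2}$ for strong solutions, and Zhang [10] analysed Tseng's method and accelerated variants. In the Lipschitz case, the residual rate $1/N$ was reached up to a logarithm by Diakonikolas [11], and for equations by Yoon and Ryu [12]. These arguments use a bilinear pairing, which is not available for accretive operators outside Hilbert space.

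In this paper we replace (1.3) by a different algorithm that uses the same two operations, $A$ and $Q_C$. It reaches the same limit when $E$ is $q$-uniformly smooth, $A$ is continuous and accretive, and $S(C,A)\ne\emptyset$. Suppose also that $A$ has a modulus of continuity $\omega$ satisfying (2.6) below, and that we start within a known distance $D$ of a solution, with residual at most $\omega(D)$. Then $N$ evaluations give a residual of order

$$N^{-(q-1)/q}\,\omega\big(DN^{-1/q}\big). \tag{1.4}$$

For $\omega(t)=Ht^\nu$ this is $HD^\nu N^{-(q-1+\nu)/q}$. We prove a lower bound of the same order for linear-combination methods in every infinite-dimensional $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$. In certain nonseparable $L_p$ spaces it holds for all deterministic methods. To our knowledge, the sharp order for Hölder accretive problems has not been determined before in non-Hilbert spaces.

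Several tools are borrowed. The basic step is Tseng's [13], and the update is the hybrid extragradient step of Solodov and Svaiter [14]. Lemma 2.6 adapts recursive regularization [15–17]. Recursive patterns of long steps appear in convex minimization in [18]; here they serve to keep residuals bounded. Resisting oracles go back to [19], shift operators give lower bounds for fixed point iterations in [20], and Lemma 2.7 is an instance of complete accretivity [21]. The main new points are the block estimate in Step 1 of the proof of Theorem 3.4 and the constraint sets in Theorem 3.5.

## 2 Preliminaries

An operator $B\subset E\times E$ is *$\mu$-strongly accretive* if

$$\langle v-v',J(y-y')\rangle\ge\mu\|y-y'\|^2$$

whenever $v\in By$ and $v'\in By'$. It is *accretive* if this holds with $\mu=0$, and *m-accretive* if in addition $I+hB$ is onto for all $h>0$. Its resolvents $R_h=(I+hB)^{-1}$ are then nonexpansive.

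For $1<q\le2$, the space $E$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(\tau^q)$. The spaces $L_p$, $1<p<\infty$, have this property with $q=\min\{p,2\}$. We write $j(x)=\|x\|^{q-2}Jx$ for the derivative of $f(x)=\|x\|^q/q$.

**Lemma 2.1** *If $E$ is $q$-uniformly smooth, there is $K>0$ such that*

$$\|j(x)-j(y)\|\le K\|x-y\|^{q-1},\quad\forall x,y\in E. \tag{2.1}$$

*Proof* By Xu [22], $f(x+y)\le f(x)+\langle y,j(x)\rangle+c\|y\|^q$ for some constant $c$. If $\|e\|=\|x-y\|$, convexity gives

$$\langle e,j(y)-j(x)\rangle\le f(y+e)-f(x)-\langle y+e-x,j(x)\rangle\le 2^qc\|x-y\|^q.\qquad\square$$

**Lemma 2.2** [23] *A retraction $Q$ of a smooth space $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle u-Qu,J(x-Qu)\rangle\le0$ for all $u\in E$ and $x\in C$.*

**Lemma 2.3** [24] *Let $M$ be m-accretive and let $A$ be continuous on the closure of the domain of $M$. If $A+M$ is accretive, then it is m-accretive.*

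**Lemma 2.4** [25] *Let $E$ be uniformly smooth and let $B$ be m-accretive with a zero. For each $u\in E$, $R_hu$ converges strongly as $h\to\infty$ to $Q'(u)$, where $Q'$ is the sunny nonexpansive retraction onto $B^{-1}0$.*

Until the end of Lemma 2.6, $E$ is $q$-uniformly smooth, $Q_C$ exists, and $A:C\to E$ is continuous and accretive. For $y\in C$ put

$$N_Cy=\{v\in E:\langle v,J(x-y)\rangle\le0\ \ \forall x\in C\},\qquad \operatorname{res}(y)=\operatorname{dist}(0,Ay+N_Cy),$$

and put $\operatorname{res}(y)=\infty$ for $y\notin C$. The operator $N_C$ is accretive, and by Lemma 2.2 all its resolvents equal $Q_C$. Also $S(C,A)=(A+N_C)^{-1}0$.

Call $B=A+M$ *admissible* if $My=N_Cy+\kappa y-b$ with $\kappa\ge0$ and $b\in E$. The resolvent of $M$ is

$$R_h^Mx=Q_C\big[(x+hb)/(1+h\kappa)\big],$$

and $B$ is m-accretive by Lemma 2.3. A *pair* of $B$ is a couple $(y,v)$ with $v\in By$. Its *defect at $(x,h)$* is $\|y+hv-x\|$. Since $y=R_h(y+hv)$, we have

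$$\|y-R_hx\|\le\|y+hv-x\|, \tag{2.2}$$

$$\|x-R_hx\|\le h\|v\|+2\|x-y\|. \tag{2.3}$$

If $B$ is $\mu$-strongly accretive with $\mu>0$, it has a unique zero $z$, and

$$(1+h\mu)\|y-z\|\le\|y+hv-z\|. \tag{2.4}$$

The *exact orbit* of a pair $(\tilde y_0,\tilde v_0)$ with steps $h_i$ consists of the pairs $\tilde y_{i+1}=R_{h_i}\tilde y_i$, $\tilde v_{i+1}=(\tilde y_i-\tilde y_{i+1})/h_i$. By (2.3), $\|\tilde v_i\|$ is nonincreasing.

A *call* is one evaluation of $A$ or of $Q_C$. The *basic step at $(x,h)$ from $y\in C$* is

$$y^+=R_h^M(x-hAy),\qquad v^+=\frac{x-y^+}{h}+Ay^+-Ay. \tag{2.5}$$

It uses at most three calls and produces a pair of $B$ with defect $d=h\|Ay^+-Ay\|$. A further basic step at $(x,h)$ moves $y^+$ by at most $d$. Every zero $z$ of $B$ satisfies $z=R_h^M(z-hAz)$.

A *regular modulus* is a function $\omega$ with $\omega(0)=0$, positive on $(0,\infty)$, such that for some $\nu\in(0,1]$

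$$c^\nu\omega(t)\le\omega(ct)\le c\,\omega(t),\quad\forall t>0,\ c\ge1. \tag{2.6}$$

Examples are $Ht^\nu$ and $Ht^\nu+Lt$. We say that *$A$ has modulus $\omega$* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ on $C$. The symbol $\lesssim$ hides constants depending only on $q$, $K$ and $\nu$.

For $s\in\{1,q\}$ and real $r,N>0$, put

$$\Phi_s(r,N)=N^{1/s-1}\omega(rN^{-1/s}).$$

By (2.6),

$$c^{-1}\Phi_s(r,N)\le\Phi_s(r,cN)\le c^{-\nu}\Phi_s(r,N),\quad\forall c\ge1. \tag{2.7}$$

Hence $\Phi_s(r,N)=\varepsilon$ has a unique solution $N=T_s(r,\varepsilon)$ for each $\varepsilon>0$. In particular, $T_1(r,\varepsilon)=r/\omega^{-1}(\varepsilon)$. For $c\ge1$, (2.6) and (2.7) give

$$\begin{aligned}T_s(r/c,\varepsilon)&\le c^{-\nu}T_s(r,\varepsilon),& T_s(r,\varepsilon/c)&\le c^{1/\nu}T_s(r,\varepsilon),\\ T_s(cr,c\varepsilon)&\le T_s(r,\varepsilon),& \omega(r)&\le\varepsilon\max\{1,T_s(r,\varepsilon)\}.\end{aligned} \tag{2.8}$$

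A *halving routine* receives $\mu>0$, an admissible $\mu$-strongly accretive $B$ with unknown zero $z$, a point $x\in C$, and a positive radius $r\ge\|x-z\|$. After finitely many calls it returns a point of $C$ within $r/2$ of $z$. It has *order $(s,a)$* if it uses $\lesssim(1+T_s(r,\mu r))^a$ calls whenever $A$ has a regular modulus $\omega$. The routine is not given $\omega$. Only the orders $(1,\frac{1+q}2)$ and $(q,1)$ will occur.

**Lemma 2.5** *There is a halving routine of order $(1,\frac{1+q}2)$.*

*Proof* Start with $x_0=x$ and $h=1/\mu$. An *attempt* consists of successive basic steps at $(x_i,h)$, beginning from $x_i$. It succeeds as soon as the defect is at most $h\mu r/4$. It fails if, before that, a defect exceeds half the preceding one. After a failure, halve $h$ and try again. After a success, let $(x_{i+1},v_{i+1})$ be the last pair and put $h_i=h$. Stop when $\prod(1+h_i\mu)\ge3$.

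By (2.4), $(1+h_i\mu)\|x_{i+1}-z\|\le\|x_i-z\|+h_i\mu r/4$. Therefore

$$\|x_i-z\|\le\frac r4+\frac{3r}4\prod_{l<i}(1+h_l\mu)^{-1}.$$

So every $x_i$ is within $r$ of $z$, and the output is within $r/2$.

Each attempt is finite. Suppose the routine never stops. Then $\sum h_i<\infty$ and $h\to0$. If there are infinitely many successes, consider the exact orbit of $(x_k,v_k)$ with steps $h_k,h_{k+1},\dots$. It has finite length, and by (2.2) it stays within $(\mu r/4)\sum_{i\ge k}h_i$ of the corresponding iterates. Letting $k\to\infty$ shows that $\{x_i\}$ is Cauchy. So in all cases the starting points of the attempts converge to some $\bar x\in C$. Their first trial points $y=R_h^M(x_i-hAx_i)$ also tend to $\bar x$, and hence $\|Ay-Ax_i\|\to0$. Thus all late attempts succeed, which contradicts $h\to0$.

Now let $A$ have modulus $\omega$. Put $m=\max\{1,T_1(r,\mu r/8)\}$, so that $\omega(r/m)\le\mu r/8$, and write $w=h\mu r/4$. If $h\mu\le4/m$, then $h\omega(w)\le w/2$. Hence $h\omega(d)\le d/2$ for all $d\ge w$, and the attempt cannot fail. Thus $h\mu\ge1/m$ throughout, and there are $\lesssim m$ attempts.

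The first trial point of an attempt satisfies $\|y-x_i\|\le2r+h\omega(r)\le3mr$. Its defect is therefore at most $h\omega(3mr)\le2m^2w$, and the attempt has $\lesssim\log(2m)$ steps. By (2.8), the total cost is $\lesssim m\log(2m)\lesssim(1+T_1(r,\mu r))^{(1+q)/2}$. $\square$

**Lemma 2.6** *Fix a halving routine of order $(s,a)$. Let $B$ be admissible, $x\in E$ and $h,e>0$. From a point $x_0\in C$ and a positive radius $r\ge\|x_0-R_hx\|$, one can compute in finitely many calls a pair of $B$ with defect at most $e$ at $(x,h)$. If $A$ has a regular modulus, the number of calls is*

$$\lesssim\big(1+T_s(e,e/h)\big)^a\log(2+r/e).$$

*Proof* Put $\varepsilon=e/h$, $\mu_k=2^k/h$ and, for $k\ge1$, $r_k=\varepsilon/(32k^2\mu_k)$. The operator $B_0=B+\mu_0(I-x)$ has the zero $z_0=R_hx$. It suffices to find a pair $(y,v')$ of $B_0$ with $\|v'\|\le\varepsilon$.

At stage $k\ge1$, apply the halving routine repeatedly to $B_{k-1}$, with constant $\mu_{k-1}$ and starting from $x_{k-1}$, until the radius is at most $r_k$. Call the result $x_k$. Put $B_k=B_{k-1}+\mu_k(I-x_k)$, and let $z_k$ be its zero. Since $z_k$ is the image of $x_k$ under a resolvent of $B_{k-1}$,

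$$\|z_k-z_{k-1}\|\le r_k,\qquad\|x_k-z_k\|\le2r_k,\qquad\|x_i-z_k\|\le3r_i\quad(1\le i\le k).$$

The next stage starts with radius $2r_k\le16r_{k+1}$, so it needs at most four halvings.

End stage $k$ with one basic step for $B_k$ at $(x_k,1/\mu_k)$ from $x_k$. If it gives $(y,v)$, then $v'=v-\sum_{i=1}^k\mu_i(y-x_i)$ belongs to $B_0y$. Stop if $\|v'\|\le\varepsilon$.

Let $\eta_k=\max\{\|Ax_k-Az_k\|,\|Ay-Ax_k\|\}$. We have

$$\|y-z_k\|\le2r_k+\|Ax_k-Az_k\|/\mu_k, \tag{2.9}$$

so $\|v\|\le4\mu_kr_k+2\eta_k$. Consequently,

$$\|v'\|\le\|v\|+2\mu_k\|y-z_k\|+3\sum_{i=1}^k\mu_ir_i\le\frac\varepsilon2+4\eta_k.$$

The points $z_k$, $x_k$ and, by (2.9), $y$ converge to a common point of $C$. Hence $\eta_k\to0$ and the procedure stops.

Let $A$ have modulus $\omega$, and put $T=T_s(e,\varepsilon)$. If $\omega(2^{-k}e)\le\varepsilon/8$, then $\|Ax_k-Az_k\|\le\varepsilon/8$. By (2.9), $\|y-x_k\|\le2^{-k}e$, and so $\eta_k\le\varepsilon/8$. By (2.6) and (2.8), there are thus $\lesssim\log(2+T)$ stages. A halving at stage $k$ has a radius $r'>r_k$, and

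$$T_s(r',\mu_{k-1}r')\le T_s\big(r_k,\varepsilon/(64k^2)\big)\le(64k^2)^{1/\nu}2^{-k\nu}T.$$

Stage 1 has $\lesssim\log(2+r/e)$ halvings. Summing over the stages proves the bound. $\square$

The last lemma is used only for the lower bounds.

**Lemma 2.7** *Let $\Omega$ be a finite set with equal weights. Let $C\subset\mathbb R^\Omega$ be nonempty and defined by inequalities of the forms $x(\sigma)-x(\tau)\le d$, $x(\sigma)\le b$ and $x(\sigma)\ge b'$. For every $1<p<\infty$, the Euclidean projection $P$ onto $C$ is a sunny nonexpansive retraction in $L_p(\Omega)$, and $N_C$ is the Euclidean normal cone.*

*Proof* Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz with $\varphi(0)=0$. The expression $\eta+\varphi(\xi-\eta)$ is nondecreasing in both variables, lies between $\xi$ and $\eta$, and increases by $d$ when both variables do. Hence $y+\varphi(x-y)\in C$ for all $x,y\in C$.

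Take $y=Pu$. For small $\delta>0$ we can choose $\varphi$ equal to $\delta|t|^{p-1}\operatorname{sign}t$ at the finitely many values $t$ of $x-y$. The Euclidean inequality $\langle u-y,\varphi(x-y)\rangle\le0$ then reads $\langle u-y,J(x-y)\rangle\le0$. Now apply Lemma 2.2 and the identity $N_Cy=P^{-1}(y)-y$. $\square$

## 3 Main results

We first give the algorithm and its convergence theorem, and then the lower bounds.

### 3.1 Assumptions

(A1) $E$ is a $q$-uniformly smooth real Banach space, $1<q\le2$, and $K$ satisfies (2.1).

(A2) $C\subset E$ is nonempty, closed and convex, with a sunny nonexpansive retraction $Q_C:E\to C$.

(A3) $A:C\to E$ is continuous and accretive, and $S(C,A)\ne\emptyset$.

The following is assumed only for the rates.

(A4) $A$ has a regular modulus $\omega$.

### 3.2 Parameters

(P1) $\beta$ is the least integer with $\beta\ge2$ and $\beta^q\ge2+32qK\beta$.

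(P2) Given $\mu,r>0$ and an integer $m\ge0$, put

$$w=2^{-m/q}r,\qquad h=\frac{(2\beta)^q}{2^m\mu},\qquad g=\frac wh,\qquad G=8\beta g,$$

and, for $0\le i\le m$,

$$w_i=2^{i/q}w,\qquad h_i=(i+1)^22^{i/q}h,\qquad e_i=(i+1)^{-4/(q-1)}w_i.$$

None of these depends on $\omega$ or $\nu$.

**Algorithm 3.1** (extragradient blocks) The input $(\mu,B,x,r)$ is that of a halving routine. For fixed $m$, a *step of level $i$* at a point $x\in E$ is

$$\begin{cases}\text{find a pair }(y,v)\text{ of }B\text{ with }\|y+h_iv-x\|\le e_i,\\ x^+=x-h_iv.\end{cases} \tag{3.1}$$

The pair is computed by Lemma 2.6 with the routine of Lemma 2.5, from $Q_Cx$ with radius $h_iG$.

A *block of level $0$* is one step of level $0$. A *block of level $i\ge1$* is one step of level $i$ followed by two consecutive blocks of level $i-1$. *Run $m$* performs a block of level $m$ from the input point and returns the mean of the $2^m$ points $y$ found in its steps of level $0$.

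In rounds $n=0,1,2,\dots$, try the runs $m=0,\dots,n$, allowing run $m$ at most $2^n/(n-m+1)^2$ calls. Return the output of the first run that finishes.

We shall prove that this is a halving routine. *The solver* means the procedure of Lemma 2.6 with this routine. In the next two algorithms, all pairs belong to $A+N_C$.

**Algorithm 3.2** (residual reduction) Take a pair $(y_0,v_0)$ and $\delta_0>0$. Stop if $v_0=0$. Otherwise put $\lambda_k=2^k\delta_0/\|v_0\|$. For $k\ge1$, use the solver from $y_{k-1}$ with radius $2\delta_{k-1}$ to find a pair $(y_k,v_k)$ with

$$\|y_k+\lambda_kv_k-y_0\|\le\delta_{k-1}/4,$$

and set $\delta_k=\max\{\delta_{k-1},\lambda_k\|v_k\|\}$.

**Algorithm 3.3** Fix $u\in E$ and put $(u_0,\zeta_0)=(Q_Cu,AQ_Cu)$. Auxiliary pairs with

$$\|u_k+2^k\zeta_k-u\|\le2^{-k},\quad k\ge1, \tag{3.2}$$

are computed by the solver from $u_{k-1}$ with radius $1+\|u_{k-1}+2^k\zeta_{k-1}-u\|$. At stage $n=1,2,\dots$, do the following.

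1. Continue the computation of the auxiliary pairs for $2^n$ calls.
2. Run Algorithm 3.2 for at most $2^n$ calls from the latest completed auxiliary pair, with $\delta_0=2^{-n}$. Among its pairs, including the initial one, let $(x_n,\xi_n)$ be one whose second component has least norm.

Thus $x_n$ is obtained with at most $2^{n+2}$ calls in total, and $\operatorname{res}(x_n)\le\|\xi_n\|$.

**Theorem 3.4** *Under (A1)–(A3), the algorithms are well defined and the following hold.*

(i) *The sequence $\{x_n\}$ converges strongly to $Q'(u)$, where $Q'$ is the sunny nonexpansive retraction of $E$ onto $S(C,A)$. Moreover, $\xi_n\to0$.*

(ii) *If (A4) holds, then $\|\xi_n\|=o\big(N^{-(q-1)/q}\omega(N^{-1/q})\big)$, where $N=2^n$.*

(iii) *If (A4) holds, $\varepsilon>0$ and $D\ge\max\{\delta_0,\operatorname{dist}(y_0,S(C,A))\}$, then Algorithm 3.2 finds a pair with $\|v_k\|\le\varepsilon$ in*

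$$\lesssim T_q(D,\varepsilon)+\log\Big(2+\frac{D\|v_0\|}{\delta_0\varepsilon}\Big) \tag{3.3}$$

*calls. For $\omega(t)=Ht^\nu$, one has $T_q(D,\varepsilon)=(HD^\nu/\varepsilon)^{q/(q-1+\nu)}$.*

*Proof* **Step 1: the residuals in a block stay bounded.** Let $B$ be as in Algorithm 3.1. Consider a step (3.1) and another pair $(\tilde y,\tilde v)$, and put $\tilde x=\tilde y+h_i\tilde v$. Since $x-\tilde x=x^+-\tilde y+h_i(v-\tilde v)$, convexity gives

$$\|x-\tilde x\|^q\ge\|x^+-\tilde y\|^q+qh_i\langle v-\tilde v,j(x^+-\tilde y)\rangle.$$

We have $\|x^+-y\|\le e_i$. So (2.1) and strong accretivity yield

$$\|x^+-\tilde y\|^q+qh_i\mu\|y-\tilde y\|^q\le\|x-\tilde x\|^q+qKh_ie_i^{q-1}\|v-\tilde v\|. \tag{3.4}$$

A block of level $i$ contains $2^{i-l}$ steps of level $l$, and $h_le_l^{q-1}=(l+1)^{-2}2^lw^q/g$. Therefore

$$\sum_{l=0}^i2^{i-l}h_le_l^{q-1}\le2w_i^q/g. \tag{3.5}$$

Put $\gamma_{-1}=0$ and $\gamma_i=4\beta g\sum_{l=0}^i(l+1)^{-2}$, so that $\gamma_i\le G$.

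*Claim. Suppose that a block of level $i$ starts at $x$, and that some pair $(\tilde y,\tilde v)$ satisfies*

$$\|x-\tilde y\|\le\beta w_i,\qquad\|\tilde v\|\le G-\gamma_i.$$

*Then every step of the block uses a valid radius and has $\|v\|\le G$.*

We argue by induction on $i$. Since $w_i/h_i=g/(i+1)^2$, (2.3) gives

$$\|Q_Cx-R_{h_i}x\|\le\|x-R_{h_i}x\|\le h_i\|\tilde v\|+2\beta w_i\le h_iG.$$

So the radius of the first step is valid. By (2.2), the pair $(y,v)$ of that step satisfies

$$h_i\|v\|\le\|x-R_{h_i}x\|+2e_i\le h_i\|\tilde v\|+4\beta w_i.$$

Hence $\|v\|\le G-\gamma_{i-1}$. This settles the case $i=0$.

Let $i\ge1$. The first sub-block starts within $e_i\le w_i\le\beta w_{i-1}$ of $y$, so the induction hypothesis applies to it. Compare this sub-block with the exact orbit of $(y,v)$ that has the same step sizes. The second components along that orbit have norm at most $G-\gamma_{i-1}$. By (3.4) and (3.5), the final distance $\Delta$ between the sub-block and the orbit satisfies

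$$\Delta^q\le w_i^q+qK\cdot2G\cdot\frac{2w_{i-1}^q}{g}=(2+32qK\beta)w_{i-1}^q\le(\beta w_{i-1})^q.$$

The induction hypothesis therefore applies to the second sub-block, with the last pair of the exact orbit. This proves the claim.

**Step 2: every run halves the radius.** Let $z$ be the zero of $B$. Since $w_m=r$, the claim applies to run $m$ with the pair $(z,0)$. In particular, the run is finite by Lemma 2.6. Summing (3.4) with this pair and using (3.5), we get

$$qh\mu\sum_{\text{level }0}\|y-z\|^q\le(1+16qK\beta)r^q\le\beta^qr^q.$$

The sum has $2^m$ terms, and $2^mh\mu=(2\beta)^q$. By convexity, the output lies in $C$ and is within $r/2$ of $z$. The allowance of run $0$ tends to infinity with the round, so Algorithm 3.1 is a halving routine.

**Step 3: this routine has order $(q,1)$.** Assume (A4). Let $m\ge0$ be the least integer with $2^m\ge T_q(r,(2\beta)^{-q}\mu r)$. By (2.8), $2^m\lesssim1+T_q(r,\mu r)$. The choice of $m$ gives $\omega(w)\le g$, that is, $T_1(w,g)\le1$.

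Put $c_i=(i+1)^{2+4/(q-1)}$. Then $e_i/h_i=g/c_i$ and $h_iG/e_i=8\beta c_i$. Since $T_1$ is linear in its first argument,

$$T_1(e_i,e_i/h_i)\le c_i^{1/\nu}\,\frac{e_i}{w}\,T_1(w,g)\le c_i^{1/\nu}2^{i/q}.$$

Let $a=(1+q)/2$. By Lemmas 2.5 and 2.6, the number of calls in run $m$ is

$$\lesssim\sum_{i=0}^m2^{m-i}\big(c_i^{1/\nu}2^{i/q}\big)^a\log(2+8\beta c_i)\lesssim2^m,$$

because $a<q$ and $c_i$ grows polynomially.

Write this bound as $c\,2^m$, and let $l\ge0$ be the least integer with $2^l/(l+1)^2\ge c$. Algorithm 3.1 stops by round $m+l$. Round $n$ costs at most $2^{n+1}$ calls, so the total is $\lesssim2^m$, as required. By Lemma 2.6, the solver with step size $\lambda$, tolerance $e$ and radius $r$ costs

$$\lesssim\big(1+T_q(e,e/\lambda)\big)\log(2+r/e). \tag{3.6}$$

**Step 4: proof of (iii).** The pair $(y_{k-1},v_{k-1})$ has defect at most $\delta_{k-1}$ at $(y_0,\lambda_{k-1})$, and $\lambda_{k-1}\|v_{k-1}\|\le\delta_{k-1}$. Its defect at $(y_0,\lambda_k)$ is thus at most $2\delta_{k-1}$, and the radius is valid by (2.2).

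By (2.3), $\|y_0-R_\lambda y_0\|\le2D$ for all $\lambda>0$. Hence

$$\|y_k-y_0\|\le2D+\delta_{k-1}/4,\qquad\lambda_k\|v_k\|\le2D+\delta_{k-1}/2.$$

By induction,

$$\delta_k\le4D,\qquad\|y_k-y_0\|\le3D. \tag{3.7}$$

So far this step has not used (A4).

Now assume (A4), and consider an index $k\ge1$ with $\|v_{k-1}\|>\varepsilon$. Then $\lambda_k\varepsilon/2<\delta_{k-1}\le4D$, so $2^k<8D\|v_0\|/(\delta_0\varepsilon)$. By (2.8),

$$T_q\Big(\frac{\delta_{k-1}}4,\frac{\delta_{k-1}}{4\lambda_k}\Big)\le T_q\Big(\frac{\lambda_k\varepsilon}8,\frac\varepsilon8\Big)\le8^{1/\nu}\Big(\frac{\lambda_k\varepsilon}{8D}\Big)^\nu T_q(D,\varepsilon).$$

The numbers $\lambda_k\varepsilon/(8D)$ are less than $1$ and double with $k$. Summing (3.6) over these indices gives (3.3).

**Step 5: proof of (i) and (ii).** By (3.2), (2.2) and Lemma 2.4, $u_k\to Q'(u)$. It follows from (3.2) that $\zeta_k\to0$. Let $k(n)$ be the index of the auxiliary pair used at stage $n$. Each auxiliary pair takes finitely many calls, so $k(n)\to\infty$. Thus

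$$D_n=\max\{2^{-n},\operatorname{dist}(u_{k(n)},S(C,A))\}\to0.$$

By (3.7), $\|x_n-u_{k(n)}\|\le3D_n$. Also $\|\xi_n\|\le\|\zeta_{k(n)}\|$. This proves (i).

Assume (A4), fix $\eta\in(0,1)$, and put $\varepsilon_n=\eta\,\Phi_q(1,2^n)$. For large $n$, (2.8) gives

$$T_q(D_n,\varepsilon_n)\le D_n^\nu\eta^{-1/\nu}2^n=o(2^n).$$

By (2.7), $\varepsilon_n\ge\eta2^{-n}\omega(1)$, so the logarithm in (3.3) is $O(n)$. Hence, for all large $n$, the $2^n$ available calls suffice to reach $\|\xi_n\|\le\varepsilon_n$. Since $\eta$ is arbitrary, (ii) follows. $\square$

We turn to optimality. Let $\mathcal P(E,D,\omega)$ be the class of problems satisfying (A2)–(A4) with

$$0\in C,\qquad\operatorname{dist}(0,S(C,A))\le D,\qquad\|A0\|\le\omega(D).$$

A method learns about $C$ and $A$ only through its calls. A call of $A$ outside $C$ reports only that the point is outside $C$. A method is *linear* if each point it submits, and its output, lies in the span of the answers already received. The coefficients may be chosen in any way.

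Algorithm 3.2, started at $(0,A0)$ with $\delta_0=D$, is linear. For $N\ge1$, (2.7) gives $\Phi_q(D,N)\ge\omega(D)/N$. So, by (3.3), on this class the algorithm reaches the residual $\Phi_q(D,N)$ in $\lesssim N$ calls. By (2.7) again, the best point found in $N$ calls satisfies

$$\operatorname{res}(y)\lesssim\Phi_q(D,N), \tag{3.8}$$

which is (1.4).

**Theorem 3.5** *Let $1<p<\infty$, $q=\min\{p,2\}$ and $D>0$. Let $\omega$ be a regular modulus and $N\ge1$ an integer.*

(i) *If $E$ is an infinite-dimensional $L_p$ space, there is a problem in $\mathcal P(E,D,\omega)$ on which the output $y$ of every linear method making at most $N$ calls satisfies*

$$\operatorname{res}(y)\ge\frac{1}{48p}\,\Phi_q(D,N). \tag{3.9}$$

(ii) *Let $\Gamma$ be uncountable. Let $E=\ell_p(\Gamma)$ if $p\le2$, and let $E=L_p(\{-1,1\}^\Gamma)$, with the uniform product measure, if $p>2$. Every deterministic method making at most $N$ calls satisfies (3.9) on some problem in $\mathcal P(E,D,\omega)$.*

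*Proof* Put $n=N+1$. We first construct a problem in a finite-dimensional $L_p$ space $X$. It has the form

$$Ax=L(I-U)(x-x^*),\qquad L=\frac{\omega(w)}{6w},$$

where $U$ is linear, $\|U\|\le1$ and $0<w\le D$. Such an operator is accretive. The set $C$ will be as in Lemma 2.7, and there will be subspaces $X_0\subset\dots\subset X_n=X$ with the following properties.

- (a) $0,x^*\in C$, $\|x^*\|\le D$, and $\|Ax\|\le3Lw$ on $C$.
- (b) $A(C\cap X_k)\subset X_{k+1}$ for $k<n$, and the orthogonal projection onto $X_k$ maps $C$ into $C$.
- (c) Inequality (3.9) holds for all $y\in C\cap X_{n-1}$.

By (a) and (2.6),

$$\|Ax-Ay\|\le6L\min\{\|x-y\|,w\}\le\omega(\|x-y\|),\qquad\|A0\|\le\omega(D).$$

So the problem belongs to $\mathcal P(X,D,\omega)$. By (b), the Euclidean projection $P=Q_C$ maps $X_k$ into $X_k$.

*The case $p\le2$.* Take $X=\ell_p^n$, $w=Dn^{-1/p}$, $x^*=(w,\dots,w)$, and

$$C=\{x:w\ge x_1\ge\dots\ge x_n\ge0\},\qquad Ux=(0,x_1,\dots,x_{n-1}).$$

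Let $X_k$ be spanned by the first $k$ unit vectors. For $x\in C$, the vector

$$Ax/L=(x_1-w,\ x_2-x_1,\ \dots,\ x_n-x_{n-1})$$

has $\ell_1$ norm at most $w$. This gives (a), and (b) is immediate.

Let $y\in C\cap X_{n-1}$ and $\Delta=y-x^*$. Then $\|\Delta\|\le D$ and $\|\Delta\|^p-\|U\Delta\|^p=w^p$. Pairing any $v\in Ay+N_Cy$ with $J\Delta$ gives

$$\|v\|\ge L\big(\|\Delta\|-\|U\Delta\|\big)\ge\frac{Lw^p}{pD^{p-1}}=\frac{\Phi_p(D,n)}{6p}.$$

Since $n\le2N$, (c) follows from (2.7).

*The case $p>2$.* Let $X=L_p(\{-1,1\}^n)$ with the uniform probability. Write $W_k(\sigma)=\sigma_1+\dots+\sigma_k$. Put $w=D/\sqrt{pn}$, $x^*=wW_n$, and

$$C=\Big\{x:\ x(\sigma)-x(\tau)\le w\max_{k\le n}|W_k(\sigma)-W_k(\tau)|\ \ \forall\sigma,\tau\Big\},$$

$$(Ux)(\sigma)=\tfrac12\big[x(\sigma_2,\dots,\sigma_n,1)+x(\sigma_2,\dots,\sigma_n,-1)\big].$$

Thus $C$ consists of the $w$-Lipschitz functionals of the path of a random walk, and $\|U\|\le1$ by Jensen's inequality. Let $X_k$ consist of the functions of $\sigma_1,\dots,\sigma_k$, and let $\mathbb E_k$ be the conditional expectation onto $X_k$.

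Clearly $0,x^*\in C$, and Khintchine's inequality $\|W_n\|_p\le\sqrt{pn}$ gives $\|x^*\|\le D$. If $\tau=(\sigma_2,\dots,\sigma_n,\pm1)$, then $W_k(\tau)-W_k(\sigma)=\tau_k-\sigma_1$. Hence $|x-Ux|\le2w$ pointwise for $x\in C$. Since $(I-U)x^*=w\sigma_1$, (a) follows.

The first part of (b) is clear. For the second, give two sign sequences the same continuation after time $k$. The largest distance between their paths does not increase. Averaging over the continuations shows that $\mathbb E_kC\subset C$.

Let $y\in C\cap X_{n-1}$ and $\Delta=y-x^*-\mathbb E_0y$. Then $y-\Delta\in C$ and $Ay=L(I-U)\Delta$. Changing one sign changes an element of $C$ by at most $2w$. So the martingale differences of $\Delta$ are bounded by $2w$, and $\|\Delta\|_2\le2w\sqrt n$. Moreover,

$$\|\Delta\|_2^2-\|U\Delta\|_2^2=\|\Delta\|_2^2-\|\mathbb E_{n-1}\Delta\|_2^2=\|w\sigma_n\|_2^2=w^2.$$

By Lemma 2.7, $N_Cy$ is the Euclidean normal cone. Taking the $L_2$ inner product of any $v\in Ay+N_Cy$ with $\Delta$, we obtain

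$$\|v\|_p\ge\|v\|_2\ge L\big(\|\Delta\|_2-\|U\Delta\|_2\big)\ge\frac{Lw}{4\sqrt n}\ge\frac{\Phi_2(D,n)}{24\sqrt p}.$$

Again (c) follows from (2.7).

*Proof of (i).* Using disjoint sets of finite positive measure, identify $X$ isometrically with the range of a linear projection $\Pi$ of norm one on $E$. By smoothness, $(Jx)\circ\Pi=Jx$ for $x\in X$. Hence the normal cones of $C$ in $E$ are the preimages under $\Pi$ of those in $X$. It follows that $Q_C=P\Pi$, and that residuals in $E$ and in $X$ agree. By (b) and induction, the first $k$ answers to a linear method lie in $X_k$. Its output lies in $X_N=X_{n-1}$, so (c) gives (3.9).

*Proof of (ii).* Distinct indices $t_1,\dots,t_n\in\Gamma$ determine a copy of $X$ in $E$. Here $\Pi$ is the coordinate projection if $p\le2$ and the conditional expectation if $p>2$. Each element of $E$ involves only countably many indices.

We may assume that the method makes exactly $N$ calls, and we regard its output as the $n$th submitted point. When the $k$th point $x^{(k)}$ is submitted, choose $t_k$ different from $t_1,\dots,t_{k-1}$ and from all indices involved in $x^{(1)},\dots,x^{(k)}$. Then $\Pi x^{(k)}$ lies in $X_{k-1}$ and does not depend on the later choices. Whether $x^{(k)}\in C$ does not depend on them either. By (b), the answer to the $k$th call is determined by $t_1,\dots,t_k$. All the answers are therefore those of the problem finally constructed. The output is either outside $C$ or in $C\cap X_{n-1}$, and (3.9) follows. $\square$

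**Remark 3.6** With $u=0$, Theorem 3.4(i) gives the limit obtained in [3] without strong accretivity, Lipschitz continuity, uniform convexity or weak continuity of $J$. Part (i) also holds in every uniformly smooth space if the solver is built on Lemma 2.5 instead of Algorithm 3.1. Indeed, the termination proofs in Lemmas 2.5 and 2.6 and the proof of (3.7) do not use (2.1). When $A$ is $\alpha$-strongly accretive and $L$-Lipschitz, as in [3], we have $T_q(r,\alpha r)=L/\alpha$. Under (A1), Algorithm 3.1 with $\mu=\alpha$ then halves a bound on the distance to the solution in $\lesssim1+L/\alpha$ calls.

**Remark 3.7** The hard problem in Theorem 3.5 depends on $N$, so (3.9) is consistent with Theorem 3.4(ii). The lower bounds use the constraint set and are not asserted for $C=E$. We also make no claim that the iteration (1.3) itself converges under (A1)–(A3).

## References

1. Korpelevich, GM: An extragradient method for finding saddle points and for other problems. Ekon. Mat. Metod. **12**, 747-756 (1976)
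2. Aoyama, K, Iiduka, H, Takahashi, W: Weak convergence of an iterative sequence for accretive operators in Banach spaces. Fixed Point Theory Appl. **2006**, Article ID 35390 (2006)
3. Wu, Z, Yao, Y, Liou, YC, Li, HJ: A Korpelevich-like algorithm for variational inequalities. J. Inequal. Appl. **2013**, 76 (2013)
4. Chidume, CE, Zegeye, H: Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps. Proc. Am. Math. Soc. **132**, 831-840 (2004)
5. Körnlein, D, Kohlenbach, U: Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces. Nonlinear Anal. **74**, 5253-5267 (2011)
6. Bullo, F, Cisneros-Velarde, P, Davydov, A, Jafarpour, S: From contraction theory to fixed point algorithms on Riemannian and non-Euclidean spaces. arXiv:2110.03623 (2021)
7. Nemirovski, A: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229-251 (2004)
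8. Stonyakin, F, Gasnikov, A, Dvurechensky, P, Alkousa, M, Titov, A: Generalized mirror prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)
9. Dang, CD, Lan, G: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277-310 (2015)
10. Zhang, Y: Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators. arXiv:2606.22392 (2026)
11. Diakonikolas, J: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872 (2020)
12. Yoon, T, Ryu, EK: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In: International Conference on Machine Learning (2021)
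13. Tseng, P: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431-446 (2000)
14. Solodov, MV, Svaiter, BF: A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323-345 (1999)
15. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31 (2018)
16. Chen, L, Luo, L: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. **25** (2024)
17. Ji, Y, Lan, G, Zhu, J: Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188 (2026)
18. Altschuler, JM, Parrilo, PA: Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv:2309.07879 (2023)
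19. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
20. Contreras, JP, Cominetti, R: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343-374 (2023)
21. Bénilan, P, Crandall, MG: Completely accretive operators. In: Semigroup Theory and Evolution Equations, pp. 41-75. Dekker, New York (1991)
22. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127-1138 (1991)
23. Bruck, RE: Nonexpansive projections on subsets of Banach spaces. Pac. J. Math. **47**, 341-355 (1973)
24. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Jpn. **27**, 640-665 (1975)
25. Reich, S: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287-292 (1980)
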